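# A Law of Large Numbers for the Equilibria of Random Neural Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean number of equilibria of a network of $n$ randomly coupled neurons becomes exponentially large when the disorder $\sigma$ crosses $1$. We count the equilibria of a typical network inside this transition. We take independent Gaussian couplings, an odd sigmoid with a nonzero cubic term, and $\sigma=1+\varepsilon$ with $n^{-1/2+c}\le\varepsilon\le n^{-1/4-c}$ for some $c>0$. We prove that the number of equilibria, divided by $\sqrt{2n/\pi}\int_0^\varepsilon e^{\frac43nv^2(\varepsilon-v)}dv$, converges to $1$ in $L^1$. The equilibria therefore explode on the scale $\varepsilon\asymp n^{-1/3}$, where their number is $n^{1/6}$ times an explicit function that does not depend on the sigmoid. The main tool is a decorrelation inequality for absolute values of random determinants.

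---

Large systems with disordered interactions often pass abruptly from a simple phase space to one crowded with stationary states. In neuroscience the standard example is the network

$$\dot x_i=-x_i+\sum_{j=1}^nJ_{ij}S(x_j),\tag{1}$$

where the $J_{ij}$ are independent $\mathcal N(0,\sigma^2/n)$ variables and $S$ is a sigmoid with $S'(0)=1$. Its mean-field dynamics becomes chaotic at $\sigma=1$ [1]. Since networks are often thought to compute best near this point, one would like to know what the phase space of one large network looks like there.

Wainrib and Touboul [2] approached this question through the number $A_n$ of equilibria. They predicted $\mathbb EA_n\approx e^{n(\sigma-1)^2}$ and inferred that the edge of chaos has thickness $n^{-1/2}$. Stubenrauch et al. [3] corrected the rate to $\frac{16}{81}(\sigma-1)^3$. Touboul [4] recently proved this rate and found how it depends on the radius of the equilibria. These results concern $\frac1n\log\mathbb EA_n$ at fixed $\sigma$, and the error term in [4] is much larger than $\log A_n$ itself in the range studied below.

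More is known for isotropic fields. The mean count has been followed through the transition [5], and typical counts have been predicted by replicas [6]. For certain pure spherical models, the count is known to be asymptotic to its mean [7,8]. These works use a rotational symmetry that (1) lacks.

Here we determine $A_n$ itself, up to a factor $1+o(1)$, inside the transition. Throughout, $S$ is smooth and odd, $S$ and $S''$ are bounded, $S'$ is positive and nonincreasing on $[0,\infty)$, $S'(0)=1$, and $S'''(0)<0$. Replacing $S(x)$ by $S(\lambda x)/\lambda$ does not change $A_n$, so we normalize $S'''(0)=-2$, as for $\tanh$. We fix $c_0\in(0,1/8]$ and assume

$$\sigma=1+\varepsilon,\qquad n^{-1/2+c_0}\le\varepsilon\le n^{-1/4-c_0}.\tag{2}$$

For an interval $I\subset[0,\varepsilon]$, let $A_n(I)$ count the equilibria with $|x|^2/n\in I$. Put

$$N(v)=\tfrac43nv^2(\varepsilon-v),\qquad\bar A_n(I)=\sqrt{\frac{2n}\pi}\int_Ie^{N(v)}dv,\qquad\bar A_n=\bar A_n([0,\varepsilon]).$$

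**Theorem 1.** *Under (2), $\mathbb E|A_n/\bar A_n-1|\to0$. Moreover, $\mathbb E|A_n(I)-\bar A_n(I)|=o(\bar A_n)$ uniformly over intervals $I\subset[0,\varepsilon]$.*

Evaluating the integral gives three regimes within (2). In probability,

$$A_n\sim\begin{cases}\sqrt{2n/\pi}\;\varepsilon,&n\varepsilon^3\to0,\\[1mm] n^{1/6}\sqrt{2/\pi}\displaystyle\int_0^se^{\frac43u^2(s-u)}du,&\varepsilon=sn^{-1/3},\\[3mm] \sqrt{3/(2\varepsilon)}\;e^{\frac{16}{81}n\varepsilon^3},&n\varepsilon^3\to\infty.\end{cases}$$

The first line is asymptotically twice the mean number of real eigenvalues of $J$ above $1$ [9]. This is the count that the pitchfork bifurcations of the origin would give on their own. It remains correct far beyond the scale $n^{-1/2}$.

The proof compares the first two moments of the count, both given by the Kac–Rice formula. The difficulty is that the Jacobians at two equilibria are strongly correlated, with zero inside their spectra. We need the expected product of their absolute determinants with the right constant.

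Write $J=\sigma X$ and let

$$h(\kappa)=\tfrac12(\kappa^{-1}-1+\log\kappa),\qquad h_+(\kappa)=h(\max(\kappa,1)).$$

For a positive diagonal matrix $D$, define

$$1+\delta=\tfrac1n\operatorname{tr}D^2,\qquad\Delta=|\det(\mathrm I-XD)|,\qquad m=\sqrt2\,e^{nh_+(1+\delta)}.$$

Call $D$ *admissible* if $\|D-\mathrm I\|\le\varepsilon\log^3n$ and $\delta\ge-n^{-1/2}\log n$. Say that it is *in the bulk* if, in addition, $\delta\ge\varepsilon e^{-\sqrt{\log n}}$.

**Theorem 2.** *Assume (2) and fix $\beta>0$. The following hold uniformly over matrices in the bulk.*

*(a) $\mathbb E\Delta=(1+o(1))m$.*

*(b) If $d=\frac1n\operatorname{tr}(D_1-D_2)$ satisfies $|d|\ge n^\beta\big(n^{-1/2}+\sqrt\varepsilon\,\|D_1-D_2\|\big)$, then*

$$\mathbb E\,\Delta_1\Delta_2\le(1+o(1))\,\frac{m_1m_2}{|d|}.$$

For scalar $D$, these expectations are tied to the known correlation functions of real Ginibre eigenvalues [9,10]. The exponential law in Lemma 4 below is then a form of Fyodorov's law for their condition numbers [11]. Representing $1/|\det|$ by a Gaussian integral is also standard, see [11]. We use that representation backwards. A linear system has exactly one solution, so its Kac–Rice integral equals $1$, and this bounds the determinants inside the integral.

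We use the following conventions.

- $c,C$ are positive constants, and $L\ge1$ is a factor bounded by a power of $\log n$. All may change from line to line.
- $Y\prec Y'$ means $Y\le n^{o(1)}Y'$.
- *Negligible* means $O(n^{-K})$ for every $K$, and *w.o.p.* means outside an event of negligible probability.
- We set $\eta=\varepsilon n^{-1/2}\log^3n$, so that $\varepsilon^3\le\eta\le L\varepsilon^2$. By (2), the quantities $n\varepsilon\eta$, $n\varepsilon^4$ and $1/(\sqrt n\varepsilon)$ are all $O(n^{-c})$.

Four elementary tools are needed. The first is the Kac–Rice formula [12, Ch. 6]. Let $F$ be a smooth Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$, with each $F(y)$ nondegenerate. Then

$$\mathbb E\sum_{F(y)=0}\Psi=\int p_{F(y)}(0)\,\mathbb E\big[\Psi\,|\det F'(y)|\;\big|\;F(y)=0\big]\,dy.$$

Our fields are affine in finitely many Gaussian variables, and $\Psi$ may be any nonnegative Borel function of these variables and of $y$.

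The second is the polar form of the Gaussian density. Write $y=|y|a$, and let $da$ be the uniform probability on the unit sphere. The density of $\mathcal N(0,\kappa|y|^2\mathrm I/n)$ at $y$, multiplied by $dy$, is

$$c_1e^{-nh(\kappa)}\frac{d|y|^2}{|y|^2}\,da,\qquad c_1=\frac{(n/2e)^{n/2}}{\Gamma(n/2)}\sim\sqrt{\frac n{4\pi}}.\tag{3}$$

For two vectors $y_i=|y_i|a_i$, write $a_1=a$ and $a_2=ra+\sqrt{1-r^2}\,b$ with $(a,b)$ orthonormal. Put $\rho=r/\sqrt{1-r^2}$. Consider a centered Gaussian $n\times2$ matrix with independent rows of covariance $\frac1n\operatorname{Gram}(|y_1|q_1,|y_2|q_2)$. Its density at $(y_1,y_2)$, multiplied by $dy_1dy_2$, is

$$c_1^2c_2\,e^{-n\operatorname{tr}h(K)}\frac{d|y_1|^2}{|y_1|^2}\frac{d|y_2|^2}{|y_2|^2}\,d\rho\,da\,db,\qquad K=\operatorname{Gram}\Big(q_1,\frac{q_2-rq_1}{\sqrt{1-r^2}}\Big).\tag{4}$$

Here $c_2\sim\sqrt{n/2\pi}$ normalizes the law $c_2(1-r^2)^{(n-3)/2}dr$ of $r$. Since $h''(1)=1/2$, the inequality $\operatorname{tr}f(K)\ge f(K_{11})+f(K_{22})$ for convex $f$ gives, for $K$ near $\mathrm I$,

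$$\operatorname{tr}h(K)=h(K_{11})+h(K_{22})+\big(\tfrac12+O(\|K-\mathrm I\|)\big)K_{12}^2.\tag{5}$$

The third is Cramer's rule. Put

$$M=D^{-1}-X,\qquad G=M^{-1},\qquad\Xi=\tfrac1n\|G\|_{\rm HS}.$$

If $M'$ agrees with $M$ on the orthogonal complement of independent vectors $p_1,\dots,p_k$, then

$$\det M'/\det M=\det(p_i\cdot GM'p_j)/\det(p_i\cdot p_j).\tag{6}$$

For a unit vector $p$, we have $\Delta=|u\cdot Mp|$, where the cofactor vector $u=\det(\mathrm I-XD)\,G^Tp$ depends only on $X|_{p^\perp}$. The column $Mp$ is Gaussian with covariance $\mathrm I/n$ and is independent of $u$. Hence, for $q\ge1$,

$$c\,n^{-q/2}\,\mathbb E|u|^q\le\mathbb E\Delta^q\le C\,\mathbb E|u|^q,\tag{7}$$

where the constants depend on $q$ and the upper bound assumes $D$ admissible.

The fourth follows from the expansion in principal minors and Maclaurin's inequality. For every $D$,

$$\mathbb E\Delta^2=\sum_{B\subset\{1,\dots,n\}}\frac{|B|!}{n^{|B|}}\prod_{i\in B}D_{ii}^2\le\sum_{k=0}^n\frac{n!\,(1+\delta)^k}{(n-k)!\,n^k}\le C\sqrt n\,m^2.\tag{8}$$

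For $\delta\ge0$, the last sum is at most $n!((1+\delta)/n)^ne^{n/(1+\delta)}$. The case $\delta<0$ follows by monotonicity.

We begin the proof of Theorem 2 by showing that $G-D$ has no preferred direction. Put $\delta_*=\max(\delta,n^{-1/2})$ and $t_*=\log^3n/(n\delta_*)$.

**Lemma 1.** *Let $D$ be admissible, $w$ a unit vector, and $V$ a subspace of dimension at most $4$. Then w.o.p., for all $\xi\in V$,*

$$|G\xi|\ge L^{-1}\sqrt{n\delta_*}\,|\xi|,\qquad|w\cdot(G-D)\xi|\le Ln^{-1/2}|G\xi|.\tag{9}$$

*The same holds for $G^T$. For fixed unit vectors $w,\xi$, w.o.p.*

$$\Xi\ge L^{-1}\sqrt{\delta_*},\qquad|w\cdot(G-D)\xi|\le L\,\Xi.\tag{10}$$

*Proof.* Fix a unit vector $\xi$. Let $z$ solve $z=XD(z+\xi)$, so that $(G-D)\xi=Dz$, and write $z=a/\sqrt t$ with $|a|=1$. W.o.p. $\|X\|\le3$, which implies $|z+\xi|\ge1/5$.

Conditioning on the equation fixes one column of $M$, of norm $1/|D(z+\xi)|$. By Kac–Rice, (3), (7) and (8), the law of $(a,t)$ on $\{|z+\xi|\ge1/5\}$ is bounded by

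$$n^Ce^{n[h_+(1+\delta)-h(\kappa)]}\min(1,\sqrt t)\,\frac{dt}t\,da,\qquad\kappa=|D(a+\sqrt t\,\xi)|^2.$$

By concentration on the sphere, there is $U=U(a)$, with Gaussian tails under $da$, such that

$$\big||Da|^2-1-\delta\big|\le U\eta,\qquad|Da\cdot D\xi|+|w\cdot Da|\le U/\sqrt n.$$

Thus $\kappa\ge1+\delta+t/2-U\eta-4U^2/n$. Three regions have negligible probability.

- If $t\ge10$, then $h(\kappa)\ge c\log t$.
- The exponent is always at most $o(1+U^2)$, because $h\ge h_+$ and $0\le h_+'\le L\varepsilon$ below $1+\delta$. This removes $U>\log n$.
- If $U\le\log n$ and $t\ge t_*$, then $\kappa\ge1+\delta+t_*/4$, and the exponent is at most $-c\log^3n$.

This proves (9) for one $\xi$. The same density bound gives $\mathbb P(\|G\|>n^K)\le n^{C-K}$ for fixed $K$ and large $n$. A net of mesh $n^{-2K}$ in the unit sphere of $V$, with $K$ arbitrary, makes (9) uniform.

Finally, $G^T$ has the law of $G$. Applying (9) to $G^T$ and the basis vectors $e_j$, and summing squares, gives the bound on $\Xi$ and $|G\xi|\le L\sqrt n\,\Xi$. Then (10) follows. ∎

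Now take a random source $g\sim\mathcal N(0,\mathrm I/n)$, independent of $X$, and write $(\mathrm I-XD)^{-1}g=a/\sqrt t$ with $|a|=1$. Kac–Rice and (3) give, for $\Psi\ge0$,

$$\mathbb E\,\Psi(X,a,t)=c_1\iint e^{-nh(|Da|^2+t)}\,\mathbb E\big[\Delta(X_t)\,\Psi(X_t,a,t)\big]\frac{dt}t\,da.\tag{11}$$

The conditioned matrix $X_t$ agrees with $X$ on $p^\perp$, where $p=Da/|Da|$. By Gaussian regression,

$$(D^{-1}-X_t)\,p=\theta g'+\theta^2\frac a{|Da|},\qquad\theta^2=\frac t{|Da|^2+t},\tag{12}$$

where $g'\sim\mathcal N(0,\mathrm I/n)$ is independent of $X$.

Call $a$ *good* if $\big||Da|^2-1-\delta\big|\le\eta\log n$, and call $(a,t)$ good if also $t\le t_*$. The three-region argument above, applied to (11), shows that $(a,t)$ is good w.o.p. For $D$ in the bulk and good $(a,t)$,

$$e^{-nh(|Da|^2+t)}=(1+o(1))\,e^{-nh(1+\delta)}e^{-\tau},\qquad\tau=n\delta t/2.\tag{13}$$

**Lemma 2.** *For admissible $D$ and each integer $q\ge1$, the $L^q$ norms of $\Delta$ and $\Delta\Xi$ are at most $n^{C_q}m$. Moreover,*

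$$\mathbb E\,\Delta\Xi\le L\sqrt{\delta_*}\,m,\qquad n^{-C}m\le\mathbb E\Delta\le Lm.$$

*Proof.* Restrict (11) to good $a$ and to $t\in\max(-\delta,0)+[1,2]/(n\delta_*)$. On this set $e^{-nh(|Da|^2+t)}\ge c/m$. By (12), $\mathbb E_{g'}\Delta(X_t)^q\ge c(\theta|u|/\sqrt n)^q$.

Taking $\Psi=\Delta^{q-1}$ and using (7) gives $\mathbb E\Delta^q\le n^Cm\,\mathbb E\Delta^{q-1}$. The moments of $\Delta$ follow by induction, and those of $\Delta\Xi$ follow from (7) with $p=e_j$.

Next take $\Psi=1$. The average of $|u|=\Delta|G^Tp|$ over good $a$ is at least $c\sqrt n\,\Delta\Xi$. Therefore

$$1\ge L^{-1}c_1m^{-1}(n\delta_*)^{-1/2}\,\mathbb E\,\Delta\Xi.$$

Together with (10), this gives both upper bounds. For the lower bound, take $\Psi$ to be the indicator of the good set. Then (11) and (7) give $1/2\le n^Cm^{-1}\mathbb E\Delta$. ∎

By Lemma 2 and Hölder's inequality, we may discard events of negligible probability in all the weighted expectations below. When there are two matrices, we give them independent sources $g_1,g_2$ and index the associated quantities by $1,2$.

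**Lemma 3.** *Let $D_1,D_2$ be in the bulk, and let $\Psi$ be $1$, $\Delta_2$ or $\Delta_2\Xi_2$. Under the probability proportional to $\Delta_1\Psi\,d\mathbb P$, the law of $\tau_1$ restricted to the good event has density at most $C(1+\tau)^2e^{-\tau}$. Consequently, for $i,j\in\{0,1\}$,*

$$\mathbb E\big[\Delta_1\Delta_2\,\Xi_1^i\,\Xi_2^j\big]\le L\varepsilon^{(i+j)/2}\big(\mathbb E\Delta_1\Delta_2+m_1m_2\big).\tag{14}$$

*Proof.* By (11), the measure $\Delta_1\Psi\,d\mathbb P$ is the image, under $(a,t,g',X)\mapsto(X_t,a,t)$, of

$$c_1e^{-nh(|D_1a|^2+t)}\,\pi(\theta)\,\frac{dt\,da\,d\mathbb P(g',X)}{|D_1a|^2+t},\qquad\pi(\theta)=\theta^{-2}\Delta_1(X_t)^2\,\Psi(X_t).\tag{15}$$

Determinants and adjugates are affine in the column (12). Hence $\pi$ is the norm of a vector-valued polynomial of degree at most $4$ in $\theta$. By equivalence of norms on such polynomials, $\pi$ is at most $C(1+\tau)^2$ times its average over $\tau\in[0,1]$. With (13), this gives the density bound.

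Now integrate $\tau_1^{-1/2}$ against this bound, and use $\mathbb E_{g_1}\tau_1^{-1/2}\asymp\Xi_1/\sqrt{\delta_1}$. We get $\mathbb E[\Delta_1\Xi_1\Psi]\le C\sqrt{\delta_1}\,\mathbb E[\Delta_1\Psi]$, up to the contribution of the discarded event. Applying this to each matrix in turn proves (14). ∎

For part (a) of Theorem 2, let $\mathbb Q$ be the probability proportional to $\Delta_1\,d\mathbb P$. For part (b), let it be proportional to $\Delta_1\Delta_2\,d\mathbb P$. In (b) we may assume $\mathbb E\Delta_1\Delta_2\ge m_1m_2$, since otherwise there is nothing to prove. In both cases, events that hold w.o.p. under $\mathbb P$ also do so under $\mathbb Q$. By Lemma 3, $\Xi_i\prec\sqrt\varepsilon$ with $\mathbb Q$-probability tending to one.

**Lemma 4.** *Under $\mathbb Q$, the variable $\tau_1$ converges in law to a standard exponential. In case (b), $(\tau_1,\tau_2)$ converges to two independent standard exponentials.*

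*Proof.* We work in the coordinates of (15). We will show that, with probability tending to one, moving $t$ anywhere in $(0,t_*]$ changes $\pi$ and $\tau_2$ only by factors $1+o(1)$. Given $(a,g',X,g_2)$, the variable $\tau_1$ is then asymptotically exponential by (13), while $\tau_2$ is asymptotically determined. Symmetry between the two matrices completes the proof. In case (a), ignore all statements about the second matrix.

By Lemma 2, the normalized density (15) has a polynomially bounded $L^2$ norm on the good set. So we may use any property of $(a,g',X)$ that holds w.o.p. under the product law. Let $M_i'=D_i^{-1}-X_t$ at the sampled value of $t$, and let $G_i'$ be its inverse. Since $X_t$ has law $\mathbb Q$, we may assume $\|G_i'\|_{\rm HS}\prec n\sqrt\varepsilon$.

Let $z=G_i'^T\xi$ with $\xi\in\{p,e_1,\dots,e_n\}$. Since $M_i'=M_i$ on $p^\perp$, the vector $z$ lies in the plane $G_i^T\operatorname{span}(\xi,p)$, which does not depend on $g'$ or $t$. Lemma 1 and Gaussian tails give

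$$|z\cdot a|\prec|z|/\sqrt{n\varepsilon},\qquad|z\cdot g'|\prec|z|/\sqrt n.\tag{16}$$

Now move $\theta$ to $\tilde\theta$. Both are $\prec(n\varepsilon)^{-1/2}$. By (6), (12) and (16), the quantity $\theta^{-1}\det M_1'$ is multiplied by

$$1+\theta(\tilde\theta-\theta)\,\frac{p\cdot G_1'a}{|D_1a|}=1+O\Big(\frac{n^{o(1)}}{\sqrt n\,\varepsilon}\Big).$$

The matrix $M_2'$ changes by $sp^T$, where $s=(\tilde\theta-\theta)g'+(\tilde\theta^2-\theta^2)a/|D_1a|$. By (16), $|z\cdot s|\prec|z|/(n\sqrt\varepsilon)$, so

$$|G_2's|\prec1,\qquad|p\cdot G_2's|\prec|G_2'^Tp|/(n\sqrt\varepsilon).\tag{17}$$

The separation $d$ enters through a bound on $|G_2'^Tp|$. The column $f=M_2'p$ is the sum of $(D_2^{-1}-D_1^{-1})p$ and (12). Concentration of $a\cdot(D_1-D_2)a$ and the hypothesis on $d$ give $p\cdot D_2f=(1+o(1))d$.

Put $y=G_2'e_j$ and $\lambda_j=p\cdot y$. Then $y-\lambda_jp=G_2(e_j-\lambda_jf)$, and this vector is orthogonal to $p$. Apply (9) with $w=p$ and $V=\operatorname{span}(e_j,(D_2^{-1}-D_1^{-1})p,g',a)$. We obtain

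$$\tfrac12|d|\,|\lambda_j|\le|(D_2p)_j|+Ln^{-1/2}|G_2'e_j|.$$

Summing squares gives $|G_2'^Tp|\prec\sqrt{n\varepsilon}/|d|$.

By (17), $\det M_2'$ therefore changes by a relative amount $\prec1/(\sqrt n|d|)\le n^{-\beta}$. By the Sherman–Morrison formula and the independence of $g_2$, the vector $G_2'g_2$ changes by at most $2|G_2's|\,|p\cdot G_2'g_2|\prec\sqrt\varepsilon/|d|$. On the good event its norm is at least $n^{-o(1)}\sqrt{n\varepsilon}$. So $\tau_2$ also changes by a factor $1+o(1)$. ∎

*Proof of Theorem 2.* (a) Take $\Psi$ in (11) to be the indicator of the good set. By (6),

$$\Delta(X_t)=\theta\Delta\,\big|p\cdot Gg'+\theta\,p\cdot Ga/|Da|\big|.$$

By (10), the second term inside the modulus has absolute $\mathbb Q$-mean at most $L\theta=o(\sqrt\delta)$. The average of $|p\cdot Gg'|$ over good $a$ is $(1+o(1))\sqrt{2/(\pi n)}\,|Gg'|$. Lemma 3 makes $\tau^{-1/2}$ uniformly integrable, so Lemma 4 gives $\mathbb E_{\mathbb Q}|Gg'|\sim\sqrt{\pi n\delta/2}$. Hence

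$$1\sim\mathbb E\Delta\cdot c_1e^{-nh(1+\delta)}\int_0^\infty\sqrt{t\delta}\;e^{-n\delta t/2}\,\frac{dt}t\sim\frac{\mathbb E\Delta}m.\tag{18}$$

(b) Apply Kac–Rice to the pair of systems $(\mathrm I-XD_i)y_i=g_i$. The integral equals $1$. Write $y_i=a_i/\sqrt{t_i}$ and $p_i=D_ia_i$, and use (4) with $q_1=(p_1,\sqrt{t_1},0)$ and $q_2=(p_2,0,\sqrt{t_2})$. Fix $R$ and restrict the integral to $\tau_i\in[1/R,R]$ and $|\rho|\le R/(\sqrt n|d|)$. We have $K_{11}=|D_1a|^2+t_1$ and

$$K_{22}=|D_2b+\rho(D_2-D_1)a|^2+\rho^2t_1+(1+\rho^2)t_2,$$

$$K_{12}=D_1a\cdot D_2b+\rho\,D_1a\cdot(D_2-D_1)a-\rho t_1.$$

The hypothesis gives $n\varepsilon\rho^2\|D_1-D_2\|^2\le R^2n^{-2\beta}$. So, for all but a negligible set of frames,

$$K_{ii}=1+\delta_i+t_i+O\big(n^{-c}/(n\varepsilon)\big),\qquad K_{12}=-\rho d+o(n^{-1/2}).$$

By (5),

$$n\operatorname{tr}h(K)=\sum_{i=1,2}\big[nh(1+\delta_i)+\tau_i\big]+\tfrac n2\rho^2d^2+o(1).$$

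Under the conditioning, the $n\times2$ matrix $(g_1,g_2)$ has mean $(y_1,y_2)H$ and row covariance $(\mathrm I-H)/n$, where $H=(\mathrm I+\operatorname{Gram}(D_1y_1,D_2y_2))^{-1}$. Thus $|g_i-g_i'|\prec(n\varepsilon)^{-1/2}$ for independent $g_i'\sim\mathcal N(0,\mathrm I/n)$.

The conditioned matrix $M_1'$ agrees with an unconditioned $M_1$ on $\{p_1,p_2\}^\perp$, and

$$M_1'p_1=\sqrt{t_1}\,g_1,\qquad M_1'p_2=(D_1^{-1}-D_2^{-1})p_2+\sqrt{t_2}\,g_2.$$

Use (10) and $\Xi_1\prec\sqrt\varepsilon$. With $\mathbb Q$-probability tending to one, the matrix in the numerator of (6) is

$$\begin{pmatrix}\sqrt{t_1}\,\big[p_1\cdot G_1g_1'+O(n^{-c}\sqrt\varepsilon)\big]&O(n^{-c}d)\\ O(n^{o(1)}\sqrt{t_1\varepsilon})&-d+O(n^{-c}d)\end{pmatrix}.$$

The denominator tends to $1$. The same reasoning applies to $M_2'$, so

$$|\det M_i'/\det M_i|=\sqrt{t_i\delta_i}\,|d|\,\big(|\chi_i|+o(1)\big),\qquad\chi_i=p_i\cdot G_ig_i'/\sqrt{\delta_i}.$$

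The frame is uniform and $\rho\to0$. By Lemma 4, $\chi_1,\chi_2$ converge to independent copies of $Z/\sqrt{2E}$, with $Z$ standard normal and $E$ an independent standard exponential. This variable has mean modulus $1$.

Apply Fatou's lemma and let $R\to\infty$. Each $t_i$ integral gives $1/m_i$, as in (18), and $c_2\int e^{-n\rho^2d^2/2}d\rho\sim1/|d|$. Therefore

$$1\ge(1-o(1))\,\frac{|d|\,\mathbb E\Delta_1\Delta_2}{m_1m_2}.\qquad∎$$

We return to the network and compute the mean number of equilibria. Write $x=\sqrt{nv}\,a$ with $|a|=1$, and set

$$\phi=\phi_v(a)=\frac{\sigma S(x)}{\sqrt{nv}},\qquad D=D_v(a)=\sigma\operatorname{diag}S'(x_i),\qquad\kappa=|\phi|^2,\qquad\kappa'=\tfrac1n\operatorname{tr}D^2.$$

The equilibrium equation is $X\phi=a$. By Kac–Rice, the nonzero equilibria have intensity

$$c_1e^{-nh(\kappa)}\,\mathbb E[\Delta\mid X\phi=a]\,\frac{dv}v\,da.\tag{19}$$

Let $\mathcal T$ be the set of directions such that the numbers $\alpha_i=\sqrt n\,a_i$ satisfy $|\alpha_i|\le\log n$, and their first ten empirical moments are within $n^{-1/2}\log n$ of the Gaussian ones. Its complement has negligible measure, by truncation and Bernstein's inequality.

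Let $v\le2\varepsilon$, and let $\bar\kappa(v),\bar\kappa'(v)$ denote $\kappa,\kappa'$ with empirical averages replaced by Gaussian ones. Put $\gamma=\mathbb ES'(\sqrt vZ)=1-v+O(v^2)$. The Hermite expansion

$$S(\sqrt vZ)/\sqrt v=\gamma Z-\tfrac v3(Z^3-3Z)+O_{L^2}(v^2)$$

has a remainder orthogonal to $Z$. With the corresponding expansion of $S'$, it gives

$$\bar\kappa=\sigma^2\gamma^2+\tfrac23v^2+O(\varepsilon^3),\qquad\bar\kappa'=\sigma^2\gamma^2+2v^2+O(\varepsilon^3).$$

Both equal $1+2(\varepsilon-v)+O(\varepsilon^2)$. For $a\in\mathcal T$, Taylor expansion shows that $Y=\kappa-\bar\kappa$ and $Y'=\kappa'-\bar\kappa'$ are $O(L\eta)$. Since $h'(1+\delta)=\delta/2+O(\delta^2)$,

$$n[h(\kappa')-h(\kappa)]=N(v)+o(1).\tag{20}$$

Let $N_*=\frac{16}{81}n\varepsilon^3$. Then $N_*-N(v)=\frac43n(v-\frac23\varepsilon)^2(v+\frac13\varepsilon)$, and so

$$\bar A_n\asymp\sqrt n\,\omega\,e^{N_*},\qquad\omega=\min\big(\varepsilon,(n\varepsilon)^{-1/2}\big).\tag{21}$$

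**Lemma 5.** *Let $v_+=\varepsilon(1-e^{-\sqrt{\log n}})$. For $a\in\mathcal T$ and $v\le v_+$, the intensity (19) is $(1+o(1))\sqrt{2n/\pi}\,e^{N(v)}dv\,da$. The expected number of all other equilibria is $o(\bar A_n)$.*

*Proof.* The conditioning replaces the column of $M$ in the direction $p=\phi/|\phi|$ by $f=(D^{-1}\phi-a)/|\phi|$. For $a\in\mathcal T$ and $v\le2\varepsilon$,

$$(\phi-Da)_i=\tfrac23v\alpha_i^3n^{-1/2}(1+O(L\varepsilon)).$$

Hence $|f|\le Cv$ and $p\cdot Df=2v(1+o(1))$. When $D$ is admissible, (6) and (10) show that the conditioned determinant is, w.o.p.,

$$\Delta\,|p\cdot Gf|=2v\Delta\,\big(1+o(1)+O(L\Xi)\big).\tag{22}$$

For $v\le v_+$, the matrix $D$ is in the bulk. The first claim follows from (20), Lemma 2 and Theorem 2(a).

For $v_+\le v\le v_{++}:=\varepsilon+\frac13n^{-1/2}\log n$, the matrix $D$ is admissible. Lemma 2 bounds the intensity by $L\sqrt n\,e^{\max(N(v),0)}dv\,da$. This exponent is below the minimum of $N$ on $[\varepsilon/3,2\varepsilon/3]$, and the interval has length $o(\varepsilon/L)$. Its contribution is $o(\bar A_n)$.

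Elsewhere we bound the intensity by

$$n^Ce^{\mathcal E}dv\,da,\qquad\mathcal E=n[h_+(\kappa')-h(\kappa)].$$

For $nv\le1$ this follows from (7), (8) and $|f|\le Cnv$. For $nv\ge1$, the determinant is affine in $Xp$, so its conditional mean modulus is at most $(1+\sqrt n/|\phi|)\|\Delta\|_2$. Here $|\phi|\ge c/\sqrt{nv}$.

If $a\in\mathcal T$ and $v_{++}\le v\le2\varepsilon$, then $\mathcal E\le-c\log^2n$, so this region is negligible.

For the remaining regions we claim that, for $v\le2\varepsilon$ and $|\lambda|\le c$,

$$\int\big(e^{n\lambda Y}+e^{n\lambda Y'}\big)\,da\le n^Ce^{Cn\lambda^2\varepsilon^2}.\tag{23}$$

Indeed, $\kappa/\sigma^2-1$ and $\kappa'/\sigma^2-1$ are averages of functions $\psi(\alpha_i)$ with

$$|\psi(\alpha)|\le C\min\big(v\alpha^2+v\alpha^4,\alpha^2\big),\qquad|\alpha\psi'(\alpha)|\le C\alpha^2.$$

The first bound gives (23) for independent Gaussian $\alpha_i$. Restrict these to $|\sum\alpha_i^2-n|\le1$, an event of probability of order $n^{-1/2}$ that is independent of their direction. By the second bound, normalizing them changes $\sum\psi(\alpha_i)$ by $O(1)$. This proves (23).

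Since $h\ge h_+$ and $h_+$ is convex on $(0,2)$, for $v\le2\varepsilon$ we have

$$\mathcal E\le nh_+'(\kappa')(\kappa'-\kappa)\le N_*+Cn\varepsilon(|Y|+|Y'|)+o(1).$$

By (23) and Cauchy–Schwarz, directions outside $\mathcal T$ contribute a negligible multiple of $e^{N_*}$.

Finally let $v\ge2\varepsilon$. Both $\kappa$ and $\kappa'$ decrease with $v$. By (23), both are at most $1-\varepsilon$, except for directions of measure at most $n^Ce^{-cn\varepsilon}$. Thus $\mathcal E\le-cn\varepsilon^2$ outside this set of directions, while always $\mathcal E\le Cn\varepsilon^2$. For $v$ above a large constant, boundedness of $S$ gives $\mathcal E\le-cnv$. The total is negligible. ∎

It remains to show that the mean is typical. We do so with a weighted count, whose weights remove the conditioned column from each determinant.

*Proof of Theorem 1.* Put $I'=I\cap[\varepsilon/\log n,v_+]$. Comparison with $[\varepsilon/3,2\varepsilon/3]$ gives $\bar A_n(I')=\bar A_n(I)+o(\bar A_n)$.

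Let $X'$ be an independent copy of $X$. Consider an equilibrium $x$ with $a\in\mathcal T$ and $v\in I'$. Let $\tilde\Delta$ be the value of $\Delta$ at the matrix that equals $X'$ on $\phi$ and $X$ on $\phi^\perp$. Define

$$W(x)=\min\Big(1,\frac{2v\tilde\Delta}\Delta\Big)\,\mathbf 1\big\{\|X\|\le4,\ \|(\mathrm I-XD)^{-1}\|\le n^4\big\}.$$

Let $T$ be the sum of $W(x)$ over these equilibria, so that $T\le A_n(I)$.

Under the conditioning in (19), $\tilde\Delta$ is the unconditioned determinant appearing in (22). With $\mathbb Q$-probability tending to one, $|p\cdot Gf|\sim2v$ and $\|G\|\le n$. The conditioned inverse then has norm at most $Cn^2/v\le n^4$, by Sherman–Morrison. The conditioned matrix has norm at most $4$ w.o.p. Hence

$$\mathbb ET=\bar A_n(I)+o(\bar A_n),\qquad\mathbb E[A_n(I)-T]=o(\bar A_n).$$

By Lemma 5, both assertions of the theorem will follow from

$$\mathbb ET^2\le\bar A_n(I')^2+o(\bar A_n^2).\tag{24}$$

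Pairs $x_2=\pm x_1$ contribute at most $2\mathbb ET=o(\bar A_n^2)$. For any other pair, $S(x_1)$ and $S(x_2)$ are linearly independent. Otherwise $S(x_2)=\lambda S(x_1)$ would give $x_2=\lambda x_1$, contradicting the strict monotonicity of $S(x)/x$ on $(0,\infty)$. So the two-point Kac–Rice formula applies.

Use the coordinates of (4), and put $\nu=v_1-v_2$. The indicator in $W$ and Taylor's formula force $|x_1\pm x_2|\ge cn^{-4}$. We may therefore restrict the integral to

$$|\rho|\le n^6\quad\text{or}\quad|\nu|\ge n^{-6}.\tag{25}$$

*The Gaussian factor.* The two equilibrium equations read $Xk_1=a$ and $Xk_2=b$, where $k_1=\phi_{v_1}(a)$, $k_2=k+\rho\nu\zeta$, and

$$k=\frac{\phi_{v_2}(a_2)-r\phi_{v_2}(a)}{\sqrt{1-r^2}},\qquad\zeta=\frac{\phi_{v_2}(a)-\phi_{v_1}(a)}\nu.$$

Thus $K=\operatorname{Gram}(k_1,k_2)$. For $a\in\mathcal T$ we have $\zeta_i=\frac13\alpha_i^3n^{-1/2}(1+O(L\varepsilon))$. Hence $|\zeta|\le C$ and $k_1\cdot\zeta=1+O(L\varepsilon)$.

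Fix $v_1,v_2,r$. We claim that, on $\{a_1,a_2\in\mathcal T\}$, we have $|k-b|\le L\varepsilon$ and

$$\begin{aligned}|k|^2&=\bar\kappa(v_2)+\tfrac43v_2^2r^2+O(LU\eta),&\quad k_1\cdot k&=O(\varepsilon^2+LU\eta),\\ b\cdot(k-D_1b)&=\nu+O(\varepsilon^2+LU\eta),&b\cdot\zeta&=O(U/\sqrt n),\end{aligned}\tag{26}$$

where $U\ge1$ has Gaussian tails under $da\,db$, uniformly in the parameters.

To prove this, fix $a\in\mathcal T$, and assume $r\ge0$ by oddness. Continue $S$ affinely outside $|x|\le2\sqrt\varepsilon\log n$. This changes nothing on $\{a_1,a_2\in\mathcal T\}$, and it makes $\phi_v-\mathrm{id}$ globally $L\varepsilon$-Lipschitz. Then $k-b$ has norm at most $L\varepsilon$ and is $L\varepsilon$-Lipschitz in $b$, uniformly in $r$. The first three quantities in (26) are therefore $L\varepsilon$-Lipschitz on the sphere $\{b\perp a\}$, and the fourth is linear. By concentration, it suffices to locate the first three medians.

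For most $b$, we have $\max|\sqrt n\,b_i|\le\log n$, and the mixed empirical moments of $(\sqrt n\,a_i,\sqrt n\,b_i)$ up to order ten are within $L/\sqrt n$ of those of independent normals. Expand $S$ to degree five. The resulting polynomials have coefficients bounded uniformly in $r$, and the remainder contributes $O(L\varepsilon^3)$. So the medians equal the Gaussian expectations up to $O(L\eta)$.

Those expectations follow from the Hermite expansion. Apart from the factor $\sigma^2$, the cubic term contributes

$$\tfrac23v_2^2\,\frac{1+r^2-2r^4}{1-r^2}=\tfrac23v_2^2(1+2r^2)$$

to $|k|^2$. The linear terms cancel in $k_1\cdot k$. The third expectation is $\sigma[\gamma(v_2)-\gamma(v_1)]$. This proves (26). We enlarge $U$ so that (26) also holds with the two equilibria exchanged.

If $|\rho\nu|\le\sqrt\varepsilon$, then $\|K-\mathrm I\|\le C\sqrt\varepsilon$ and

$$K_{12}=\rho\nu(1+O(L\varepsilon))+O(\varepsilon^2+LU\eta),$$

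$$K_{22}=|k|^2+O\big(|\rho\nu|(L\varepsilon+U/\sqrt n)+\rho^2\nu^2\big).$$

Apply (5), and bound $h(K_{22})$ below by the tangent at $\bar\kappa(v_2)$, whose slope is $\varepsilon-v_2+O(\varepsilon^2)$. This gives

$$n\operatorname{tr}h(K)\ge\sum_{i=1,2}nh(\bar\kappa(v_i))+N(v_2)r^2+\tfrac n2\rho^2\nu^2-n^{-c}(U^2+n\rho^2\nu^2).\tag{27}$$

If instead $|\rho\nu|>\sqrt\varepsilon$, then $|K_{12}|\ge|\rho\nu|/2$. So $K$ has an eigenvalue at least this far from $1$, and

$$\operatorname{tr}h(K)\ge c\log(1+\rho^2\nu^2).\tag{28}$$

*The determinants.* The product of the weights and the Jacobian determinants is at most $4v_1v_2\tilde\Delta_1\tilde\Delta_2$. Let $\Pi=\operatorname{span}(k_1,k_2)$. Under the conditioning, the matrix equal to $X'$ on $\Pi$ and to $X$ on $\Pi^\perp$ has the unconditioned law. From now on $\Delta_i,G_i,\Xi_i$ refer to this matrix.

Let $p\in\Pi$ be the unit vector proportional to $k_2-(K_{12}/K_{11})k_1$, and put $f=D_1^{-1}p-Xp$. The conditioning determines $f$, and (6) gives

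$$\tilde\Delta_1=\Delta_1\,|p\cdot G_1f|.$$

There is a symmetric formula for $\tilde\Delta_2$. Since $|Xp|^2\le\|K^{-1}\|\le Ce^{4\operatorname{tr}h(K)}$, Lemma 2 always gives

$$\mathbb E\tilde\Delta_1\tilde\Delta_2\le n^Cm_1m_2\,e^{4\operatorname{tr}h(K)}.$$

Call a configuration *regular* if $U\le\log n$ and $|\rho\nu|\le n^{-1/2}\log n$. Combine the last bound with (20), (27), (28) and $m_i\le e^{Cn\varepsilon^2}$. After averaging over frames, the integrand on irregular configurations is a negligible multiple of $e^{2N_*}/(1+\rho^2\nu^2)$. Integrating over (25) costs at most $Cn^6$, so these configurations can be dropped.

On a regular configuration, $|K_{12}|\le L/\sqrt n$ and $|p-b|\le L\varepsilon$. Moreover,

$$D_1f=(1+O(L\varepsilon))\Big[(k_2-D_1b)-\frac{K_{12}}{K_{11}}(k_1-D_1a)\Big].$$

By (26), $|f|\le L\varepsilon$ and $p\cdot D_1f=\nu+O(L\varepsilon^2)$. Then (10) gives $\tilde\Delta_i\le\Delta_i(|\nu|+L\varepsilon^2+L\varepsilon\Xi_i)$ w.o.p. By (14),

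$$\mathbb E\tilde\Delta_1\tilde\Delta_2\le(|\nu|+L\varepsilon^{3/2})^2\,m_1m_2\,\mathcal R,\qquad\mathcal R=1+\frac{\mathbb E\Delta_1\Delta_2}{m_1m_2}.$$

Together with (20) and (27), this bounds $\mathbb ET^2$, up to $o(\bar A_n^2)$, by

$$(1+o(1))\frac{2n}\pi\int e^{N(v_1)+N(v_2)}\,c_2e^{-N(v_2)r^2-n\rho^2\nu^2/2}\,(|\nu|+L\varepsilon^{3/2})^2\,\mathcal R\;d\rho\,dv_1dv_2\,da\,db.\tag{29}$$

The integral is over regular configurations satisfying (25), with $v_i\in I'$ and $a_i\in\mathcal T$.

*Distant radii.* Put $\ell=n^{-1/2}+\varepsilon^{3/2}$ and $\beta=c_0/6$. By (2), $\ell/\omega\le Cn^{-c_0}$.

Suppose $|\nu|\ge n^{2\beta}\ell$. Then $\frac1n\operatorname{tr}(D_1-D_2)=-\nu+O(L\varepsilon^2)$ and $\|D_1-D_2\|\le L\varepsilon$. Theorem 2(b) gives $\mathcal R\le(1+o(1))/|\nu|$. The $\rho$ integral is at most $(1+o(1))/|\nu|$, and the remaining factor is $(1+o(1))\nu^2$. These three factors cancel, so this part of (29) is at most $(1+o(1))\bar A_n(I')^2$.

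*Nearby radii.* Cover $\{|\nu|<n^{2\beta}\ell\}$ by squares $I_j\times I_j$, where the intervals $I_j\subset[\varepsilon/\log n,v_+]$ have length $2n^{2\beta}\ell$ and bounded overlap. The formula for $N_*-N$ gives

$$\sum_j|I_j|\max_{I_j}e^{2N}\le C\omega e^{2N_*}.\tag{30}$$

Also $N\ge N_0$ on these intervals, with $N_0=n^{1-o(1)}\varepsilon^3$.

For $a\in\mathcal T$, let $B_j(a)=\int_{I_j}(\Delta/m)\,dv$, computed along the family $D_v(a)$. Along this family,

$$\|D_v-D_{v'}\|\le L|v-v'|,\qquad\tfrac1n\operatorname{tr}(D_v-D_{v'})\sim v'-v.$$

Hence Theorem 2(b), with exponent $\beta/2$, applies whenever $|v-v'|\ge n^{\beta-1/2}$. Using (8) for closer pairs, we get $\mathbb EB_j(a)^2\le Cn^\beta|I_j|$. By Cauchy–Schwarz, for any $a_1,a_2\in\mathcal T$,

$$\iint_{I_j\times I_j}\mathcal R\,dv_1dv_2=|I_j|^2+\mathbb E\,B_j(a_1)B_j(a_2)\le Cn^\beta|I_j|.$$

For $|\rho|\le1$, we have $c_2\int e^{-N_0r^2}d\rho\prec1/\ell$, and the squared factor in (29) is at most $Cn^{4\beta}\ell^2$. By (21) and (30), this part of (29) is $\prec n^{5\beta}(\ell/\omega)\bar A_n^2$.

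For $|\rho|>1$, regularity and (25) confine $(\rho,\nu)$ to a set of area at most $L/\sqrt n$, on which $|\nu|\le L/\sqrt n$. Here $r^2\ge1/2$, and $\mathcal R\le C\sqrt n$ by (8). Since $\sqrt n\,\ell^2e^{-N_0/2}\prec\ell$, this part is $\prec(\ell/\omega)\bar A_n^2$.

Both parts are $o(\bar A_n^2)$. This proves (24) and the theorem. ∎

We have shown that, in the range (2), one large network has an essentially deterministic number of equilibria, with an explicit radial distribution. The count does not depend on the sigmoid. It grows linearly in $\sigma-1$ below the scale $n^{-1/3}$ and explodes above it. Measured by equilibria, as proposed in [2], the edge of chaos therefore has thickness $n^{-1/3}$.

The proof also suggests a meaning for the upper end of (2). Equilibria whose values of $|x|^2/n$ differ by much more than $\ell$ are asymptotically uncorrelated, and the equilibria fill a shell of width $\omega$. The count is thus an average over about $\omega/\ell$ layers, and this number falls to order one at $\varepsilon\asymp n^{-1/4}$. We expect $A_n/\mathbb EA_n$ to have fluctuations of order one from that scale on, but we have not proved it. The scale $\varepsilon\asymp n^{-1/2}$, non-Gaussian couplings, and the influence of these equilibria on trajectories also lie outside our results.
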